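\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}

\title{Sample Complexity of Policy Search Beyond Deterministic Systems:\\ The Price of Noise Is Quasi-Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near determinism has been proposed as a reason why reinforcement learning succeeds on many control tasks. We determine how much harder noise can make the problem of finding the globally best policy in a given class. In deterministic systems, the cost of this problem is governed by the \emph{spanning capacity} $C$ of the class. In stochastic systems, no subexponential bound was known to follow from small capacity. We prove that, for any fixed accuracy, $C^{O(\log C/\log\log C)}$ rollouts suffice in every Markov decision process, up to factors polynomial in the horizon and the logarithm of the number of policies. No simulator, realizability, coverage or smoothness assumption is needed. We also prove a matching lower bound, and we find the dependence on the accuracy $\epsilon$ and on the probability $\lambda$ that noise affects a rollout. For $\lambda\le\epsilon/2$, the cost is nearly linear in $C$. For $\lambda\ge2\epsilon$, the worst-case cost is $C^{\Theta(\log(C\lambda/\epsilon)/\log\log(C\lambda/\epsilon))}$, up to polynomial factors.
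\end{abstract}

\section{Introduction}

Policy search starts from a class of controllers $\Pi$ and uses rollouts of an unknown system to find one with high expected reward. Many of the systems on which it works well are close to deterministic. \citet{bastani} studied this observation for a single policy gradient estimate, in the setting where the learner cannot control the noise. That paper suggests that sample-efficient learning may be out of reach when the noise is large, and it leaves optimization and exploration to future work.

We study the underlying question for global optimization, with exploration included. \emph{If a policy class can be optimized with few rollouts in every deterministic system, how many rollouts does it need when there is noise?}

The deterministic case is understood. Let $C$ be the largest number of state-action pairs that the policies in $\Pi$ can occupy at one time step of a deterministic system. This is the spanning capacity of \citet{jia}. For horizon $T$, about $C$ rollouts are necessary and $CT$ suffice. A stochastic system is a mixture of deterministic ones, so a simulator with a reusable random seed reduces it to this case. A physical system offers no such reduction, since the learner may never see the same state twice. There, the known general upper bounds scale with the number of policies, the number of states, or the number of action sequences. All three can be exponential in $T$ when $C$ is polynomial.

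\textbf{Main results.}
Let $\epsilon$ be the accuracy, and let $\lambda$ bound the probability that the system departs from a nominal deterministic one during a rollout. The case $\lambda=1$ includes all Markov decision processes (MDPs). Omitting factors polynomial in $T$, $1/\epsilon$ and $\log|\Pi|$, the number of rollouts $n$ behaves as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item For $\lambda\le\epsilon/2$, the algorithm for deterministic systems still works, and $n=\tilde\Theta(C)$. This is elementary.
\item For $\lambda\ge2\epsilon$, every class satisfies $n\le C^{O(\kappa)}$, where $\kappa=\log(C\lambda/\epsilon)/\log\log(C\lambda/\epsilon)$. This is our main result.
\item For $\lambda\ge2\epsilon$, some classes require $n\ge C^{\Omega(\kappa)}$, even if only the initial state is random.
\end{itemize}
Thus noise never turns a polynomial policy search problem into an exponential one. Its worst-case price at fixed accuracy is $C^{\Theta(\log C/\log\log C)}$, and this price is already due when $\lambda$ is twice the accuracy. We also show that the price disappears when no state is isolated in a suitable sense, which is the case for continuous policies on $\mathbb{R}^d$.

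\textbf{Motivation for the noise model.}
\citet{bastani} measures noise by its magnitude. For an arbitrary policy class, magnitude has no invariant meaning, because relabeling the states changes the magnitude and leaves the learning problem the same. We therefore use the probability of a perturbation, which models events such as a slipping wheel or a dropped command. Our upper bounds with $\lambda=1$ cover additive noise of every magnitude and distribution.

\textbf{Related work.}
\citet{kearns} evaluate a whole policy class either from trajectory trees, which need a simulator, or from uniformly random actions, at a cost exponential in $T$. \citet{ng} make a simulator deterministic by fixing its seed. \citet{mou} obtain bounds in terms of an eluder dimension of the policy class, given a simulator or a deterministic system.

The closest work is that of \citet{jia}. They show that spanning capacity governs the sample complexity with a generative model. Without one, they obtain polynomial bounds under an additional \emph{sunflower} condition on $\Pi$. They also construct classes of capacity $T^{O(\ell)}$ that need about $\epsilon^{-\ell}$ rollouts, provided that $\epsilon$ is small in terms of $T$ and $\epsilon^{-\ell}$ is at most exponential in $T$. This excludes a bound polynomial in all parameters. It does not address fixed $\epsilon$, and it leaves room for classes of polynomial capacity with exponential sample complexity. To our knowledge, our upper bound is the first to exclude such classes. \citet{krishnamurthy} prove exponential lower bounds when one assumes only coverage conditions on the particular system, even with stronger access to it.

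The picture is different when the assumption is placed on the value function. A linear optimal $Q$ function can be learned efficiently in deterministic systems~\citep{wen}, but can require exponentially many samples in stochastic ones~\citep{weisz}.

We use several earlier ideas. Our potential function is a truncated form of the contextual Shtarkov sum~\citep{shtarkov,liu}, and we use its decrease as in mistake-bound learning~\citep{littlestone}. The estimator in Lemma~\ref{lem:estimate}, which applies importance sampling between revisitable states, follows the POPLER algorithm of \citet{jia}. The new part of the upper bound is a way to build the structure that this estimator needs, for every class, from rollouts. Our lower bound builds on their contextual combination locks and block-free matrices. We add a phase in which each policy selects its own lock, which makes the bound superpolynomial at fixed $\epsilon$.

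\textbf{Connection to optimizing $J(\theta)$.}
A policy $\pi_\theta$ with $d_\Theta$ parameters of $B$ bits each ranges over a class with $\log_2|\Pi|\le Bd_\Theta$. Our algorithms estimate the value of every member of this class, so they find an approximate global maximum of $J(\theta)$. We bound rollouts only, and do not claim computational efficiency.

\section{Preliminaries}
\label{sec:prelim}

The state space $S$ and the action space $A$ are standard Borel spaces, and all maps are measurable. A \emph{system} with horizon $T$ is given by
\begin{align*}
s_0=f_{-1}(\zeta_{-1}),\qquad (r_t,s_{t+1})=f_t(s_t,a_t,\zeta_t)\qquad(0\le t<T),
\end{align*}
where the noise variables $\zeta_{-1},\dots,\zeta_{T-1}$ are independent. Every finite-horizon MDP has this form. The rewards $r_t$ are nonnegative and sum to at most $1$ along every rollout. The system is \emph{deterministic} if the maps $f_t$ ignore the noise. Fixing the noise vector $\vec\zeta$ gives a deterministic system, which we call a \emph{scenario}.

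A policy $\pi$ is a sequence of maps $\pi_t:S\to A$, and its value is $J(\pi)=\E^\pi[\sum_tr_t]$. The learner knows a finite class $\Pi$ of policies. It knows neither the maps $f_t$ nor the law of the noise. In each rollout the noise is drawn afresh, the learner observes states and rewards, and it chooses actions by any randomized rule based on its observations so far.

\begin{definition}
A system is \emph{$\lambda$-nearly deterministic} if there is a deterministic system, called \emph{nominal}, that equals the scenario on an event of probability at least $1-\lambda$.
\end{definition}

Every system is $1$-nearly deterministic. Suppose that the initial state and each transition take their nominal values with probability at least $1-\sigma$. Using one coin per step, we can represent the system so that $\lambda\le(T+1)\sigma$.

\begin{definition}[\citealp{jia}]
The \emph{spanning capacity} $C(\Pi)$ is the maximum, over deterministic systems and steps $t<T$, of the number of distinct pairs $(s_t,a_t)$ in the rollouts of the policies in $\Pi$.
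\end{definition}

In particular, $\Pi$ uses at most $C(\Pi)$ actions at any one step and state. The capacity counts state-action pairs, and rollouts can separate and merge again. The number of distinct rollouts can therefore be exponentially larger.

Throughout, $C\ge16$ is an integer with $C\ge C(\Pi)$, we take $\epsilon\in(0,1/2)$ and $\delta\in(0,1/2]$, and logarithms are natural. We write
\begin{align*}
\rho=\max\{1,\lambda/\epsilon\},\qquad\kappa=\frac{\log(C\rho)}{\log\log(C\rho)}.
\end{align*}

\section{Policy Search Algorithms}
\label{sec:alg}

\textbf{Replay.}
In a deterministic system, the learner keeps a table of the transitions it has seen. While the table fails to determine the rollout of some $\pi\in\Pi$, it runs $\pi$. Each run reveals a new triple $(t,s,a)$, so at most $CT$ runs are made.

\textbf{A potential for sets of policies.}
The other two algorithms use the following quantities, which depend only on $\Pi$ and $C$. Assume $|S|\ge C$; smaller state spaces are handled in Appendix~\ref{sec:upperproof}. For $G\subseteq\Pi$, let $G[t,s,a]=\{\pi\in G:\pi_t(s)=a\}$. Set $\Phi_t(\emptyset)=0$. For nonempty $G$, set $\Phi_T(G)=1$ and, for $t<T$,
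\begin{align*}
w_t(G,s)&=\sum_a\Phi_{t+1}(G[t,s,a]),\\
\Phi_t(G)&=\max\{k\in\mathbb{N}:w_t(G,s)\ge k\text{ for at least $C$ states }s\}.
\end{align*}
The \emph{exploration distribution} is
\begin{align*}
\mu_t(a\mid G,s)=\frac{\Phi_{t+1}(G[t,s,a])}{w_t(G,s)}.
\end{align*}
Fix $t<T$ and a nonempty $G$. A state $s$ is \emph{exceptional} if $w_t(G,s)>\Phi_t(G)$, and \emph{regular} otherwise. By definition, fewer than $C$ states are exceptional. For a regular state $s$ and an action $a$ that some member of $G$ takes there, define the \emph{loss}
\begin{align*}
\ell(s,a)=\log\frac{\Phi_t(G)}{\Phi_{t+1}(G[t,s,a])}.
\end{align*}
Then
\begin{align}
\label{eqn:kraft}
\sum_ae^{-\ell(s,a)}\le1\qquad\text{and}\qquad\mu_t(a\mid G,s)\ge e^{-\ell(s,a)}.
\end{align}
Finally, let
\begin{align*}
u=\max_{s\text{ regular}}\ \min_a\ \ell(s,a),
\end{align*}
and let $s^*$ attain the maximum. The dependence of $\ell$, $u$ and $s^*$ on $(t,G)$ is left implicit.

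\textbf{Importance sampling.}
During a rollout, let $G_t$ be the set of policies that agree with all actions taken so far, and draw $a_t\sim\mu_t(\cdot\mid G_t,s_t)$. Estimate $J(\pi)$ by the average, over rollouts, of
\begin{align}
\label{eqn:is}
\prod_{t=0}^{T-1}\frac{\mathbf{1}\{a_t=\pi_t(s_t)\}}{\mu_t(a_t\mid G_t,s_t)}\cdot\sum_{t=0}^{T-1}r_t.
\end{align}
If there are no exceptional states, the weight telescopes and is at most $C$. In general it can be exponential in $T$.

\textbf{Splitting.}
Our main algorithm fixes the sets $G_t$ between rollouts. Their exceptional states are then known in advance and can be revisited. The parameters are
\begin{align*}
\gamma=\frac{\epsilon}{24CT},\quad\Lambda=\log(131C^2\rho),\quad\eta=1+\tfrac12\log\Lambda,\quad N=C^{4+2\Lambda/\eta},\quad W=C^{\eta e^\eta}.
\end{align*}
The algorithm makes a sequence of \emph{passes}. A pass takes the set $U$ of policies that have not yet been evaluated, and builds successively finer partitions $\mathcal{P}_0=\{U\},\mathcal{P}_1,\dots,\mathcal{P}_T$. A cell $G$ and its members are \emph{active} if $|G|\ge|U|/N$. Inactive cells are not split again.

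For each policy $\pi$ that is active in $\mathcal{P}_t$ with $t<T$, the pass also builds a \emph{stop set} $D_t(\pi)\subseteq S$. Rollouts that enter a stop set are disregarded from then on. With $r_{-1}=0$, we write
\begin{align*}
\E_t^\pi[g]=\E^\pi\big[g(r_{t-1},s_t)\,\mathbf{1}\{s_j\notin D_j(\pi)\text{ for all }j<t\}\big],
\end{align*}
and $\mathbb{P}_t^\pi$ when $g$ is an indicator. At stage $t=0,\dots,T$, the pass does the following for each active $G\in\mathcal{P}_t$. At stage $T$ it only estimates the reward.
\begin{enumerate}
\item \emph{Estimate.} For every $\pi\in G$, use Lemma~\ref{lem:estimate} to estimate the following within $\gamma$: the reward $\E_t^\pi[r_{t-1}]$; the probability $\mathbb{P}_t^\pi[s_t=z]$ for each exceptional $z$; and, for each value $x$ taken by $\ell$,
\begin{align*}
q_\pi(x)=\mathbb{P}_t^\pi[s_t\text{ is regular and }\ell(s_t,\pi_t(s_t))\ge x].
\end{align*}
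\item \emph{Flag.} Let $\alpha=\gamma(1+T\min\{u,1\})$. Flag $\pi$ if the estimate of $q_\pi(x)$ is at least $2\alpha$ for some value $x>\max\{\eta,u\}$, and let $x_\pi$ be the largest such value. For unflagged $\pi$, let $x_\pi=\max\{\eta,u\}$.
\item \emph{Stop.} An exceptional state $z$ is an \emph{anchor} of $\pi$ at step $t$ if its estimated probability is at least $2\gamma$. The set $D_t(\pi)$ consists of the other exceptional states and the regular states with $\ell(s,\pi_t(s))>x_\pi$.
\item \emph{Split.} Partition the unflagged policies by their action at $s^*$. For flagged $\pi$, let
\begin{align*}
F_\pi=\{(s,\pi_t(s)):s\text{ is regular and }\ell(s,\pi_t(s))\ge x_\pi\}.
\end{align*}
Choose a pair $(s,a)$ that lies in $F_\pi$ for as many unassigned flagged policies as possible, and make these policies a cell. Repeat until all are assigned.
\end{enumerate}
Each policy that is active in $\mathcal{P}_T$ is \emph{evaluated}: its estimate $\hat J(\pi)$ is the sum of its reward estimates in this pass. When all policies are evaluated, the algorithm returns a maximizer of $\hat J$. If a step cannot be carried out, or if more than $1+\log_2|\Pi|$ passes are needed, it returns an arbitrary policy.

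\section{Main Results}
\label{sec:main}

\textbf{Sample complexity.}
We fix the class $\Pi$ and take the worst case over systems.
\begin{definition}
The \emph{sample complexity} $n_\lambda(\epsilon,\delta)$ is the smallest $n$ for which some learner, in every $\lambda$-nearly deterministic system, uses at most $n$ rollouts and returns $\hat\pi$ with
\begin{align*}
\Pr\Big[J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon\Big]\ge1-\delta.
\end{align*}
\end{definition}
Our algorithms return a member of $\Pi$. Our lower bounds allow $\hat\pi$ to be any randomized, history-dependent rule. All implied constants are absolute.

\textbf{Main theorems.}
We begin with the baseline. For $\lambda=0$, it is essentially contained in \citet{jia}.
\begin{proposition}
\label{prop:det}
For every class, $n_0(\epsilon,\delta)\ge C(\Pi)/2-1$. If $\lambda\le\epsilon/2$, then $n_\lambda(\epsilon,\delta)=O(CT\log(CT/\delta))$.
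\end{proposition}

For arbitrary noise, the splitting algorithm gives:
\begin{theorem}
\label{thm:upper}
For every finite class $\Pi$ and every $\lambda\in[0,1]$,
\begin{align*}
n_\lambda(\epsilon,\delta)\le C^{O(\kappa)}\cdot\frac{T^7\log^2(T|\Pi|/\delta)}{\epsilon^3}.
\end{align*}
With this many rollouts and probability at least $1-\delta$, the algorithm satisfies $|\hat J(\pi)-J(\pi)|\le\epsilon/2$ for all $\pi\in\Pi$.
\end{theorem}

The order of the exponent cannot be improved:
\begin{theorem}
\label{thm:lower}
Let $2\epsilon\le\lambda\le1$ and $\log C\ge160\log\log(C\rho)$. There is a class $\Pi$ with two actions, finitely many states, $C(\Pi)\le C$ and $\log_2|\Pi|\le T=O(\kappa\log C)$, for which
\begin{align*}
n_\lambda(\epsilon,\delta)\ge C^{\Omega(\kappa)}.
\end{align*}
The bound holds even for systems in which only the initial state is random.
\end{theorem}

\begin{remark}
If the condition on $\log C$ fails, then $C^{O(\kappa)}=(C\rho)^{O(1)}$, and Theorem~\ref{thm:upper} is a polynomial bound. The two theorems therefore determine the superpolynomial factor for all $\lambda\ge2\epsilon$, up to a constant in the exponent.
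\end{remark}

Since $n_0\le n_1$, Proposition~\ref{prop:det} and Theorem~\ref{thm:upper} give an equivalence that holds class by class. Call a quantity \emph{quasi-polynomial} if it is at most $\exp((\log T)^{O(1)})$.
\begin{corollary}
Consider classes indexed by $T$ for which $\log|\Pi|$, $1/\epsilon$ and $\log(1/\delta)$ are quasi-polynomial. If one of $C(\Pi)$, $n_0(\epsilon,\delta)$ and $n_1(\epsilon,\delta)$ is quasi-polynomial, then all three are.
\end{corollary}

Finally, say that $s'$ \emph{refines} $s$ at step $t$ if any two policies in $\Pi$ that act differently at $(t,s)$ also act differently at $(t,s')$. For importance sampling:
\begin{theorem}
\label{thm:cont}
If, at every step, every state is refined by at least $C$ states, then $n_1(\epsilon,\delta)=O(C\log(|\Pi|/\delta)/\epsilon^2)$. The condition holds if $S$ is open in $\mathbb{R}^{d_S}$, $A\subseteq\mathbb{R}^{d_A}$, and the policies are continuous.
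\end{theorem}

\textbf{Proof strategy.}
We describe the proof of Theorem~\ref{thm:upper}. The potential uses the $C$-th largest value of $w_t(G,\cdot)$ so that different sets of policies can always be routed to different states. This realizes the potential in one deterministic system and proves $\Phi_t\le C$. Hence $\log\Phi$ falls by at most $\log C$ along the cells containing a given policy.

We charge three costs to this decrease: the logarithm of the importance weight, the probability of entering a stop set, and the entropy of the partition. A flag costs about $\Lambda$ in entropy and lowers $\log\Phi$ by at least $\eta$. Losses below $\eta$ are instead paid for in the importance weight, at a rate of at most $\eta e^\eta$ per unit of decrease. The resulting exponent is $O(\Lambda/\eta+\eta e^\eta)$, and our choice of $\eta$ makes it $O(\Lambda/\log\Lambda)$. The proofs are in Appendices~\ref{sec:detproof}--\ref{sec:contproof}.

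\section{Discussion}

\textbf{Dependence on $\lambda$.}
Near determinism helps in two ways. For $\lambda\le\epsilon/2$, the noise can be ignored. For $\lambda\ge2\epsilon$, a smaller $\lambda$ lowers the exponent, but never below order $\log C/\log\log C$. The finite state space in Theorem~\ref{thm:lower} can be placed in an arbitrarily short interval, so small magnitude alone does not avoid the lower bound. This relabeling does not keep Lipschitz constants bounded.

\textbf{Dependence on $\epsilon$.}
For $\lambda=1$, the superpolynomial factor is $(C/\epsilon)^{\Theta(\log C/\log\log(C/\epsilon))}$. Thus the $\epsilon^{-\ell}$ behavior found by \citet{jia} is essentially the worst possible for very small $\epsilon$. A superpolynomial cost remains at $\epsilon=1/4$.

\textbf{Dependence on $T$.}
For a given capacity, the bound is polynomial in $T$, however strongly the dynamics amplify noise. This is consistent with the exponential bounds of \citet{bastani}, which concern gradients and allow unbounded rewards. The capacity itself can be exponential in $T$, but then the class is already hard in deterministic systems.

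\textbf{Controlling the noise.}
With a reusable seed, one can draw $O(\log(|\Pi|/\delta)/\epsilon^2)$ scenarios and apply replay to each, at a total cost linear in $C$. The lower bound in Proposition~\ref{prop:det} still applies. So, in the worst case over systems, control of the noise can save a quasi-polynomial factor and no more.

\section{Conclusion}

We have shown that the price of noise in global policy search is quasi-polynomial in the cost of the deterministic problem, and we have determined the order of the exponent. It remains open to characterize the sample complexity of each individual class up to polynomial factors, and to find efficient implementations for structured classes.

\appendix

\section{Proof of Proposition~\ref{prop:det}}
\label{sec:detproof}

\paragraph{Upper bound on the sample complexity.}
Since $\lambda\le1/4$, each policy produces its nominal rollout with probability at least $3/4$. Run replay, replacing each run by the majority outcome of $O(\log(CT/\delta))$ runs. By Hoeffding's inequality and a union bound, this recovers all nominal values with probability at least $1-\delta$. Each is within $\lambda$ of the true value, so the best nominal policy is $2\lambda$-optimal.

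\paragraph{Lower bound on the sample complexity.}
Take a deterministic system and a step that attain $C(\Pi)$. Put reward $1$ on a uniformly random one of the $C(\Pi)$ pairs at this step, and reward $0$ elsewhere. Until the learner finds this pair, it behaves as in the system with no rewards. In that system, it tries at most $n$ of the pairs, and its output visits at most one with probability above $1/2$. Its success probability is therefore at most $(n+1)/C(\Pi)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upperproof}

\paragraph{Preliminaries.}
We assume $|S|\ge C$ until stated otherwise.

\begin{lemma}
\label{lem:potential}
The function $\Phi_t$ is monotone under inclusion. For nonempty $G$, all $t<T$ and all $s$, we have $1\le w_t(G,s)\le C$ and $1\le\Phi_t(G)\le C$.
\end{lemma}

\begin{proof}
Monotonicity and the lower bounds follow by backward induction. It remains to prove $w_t(G,s)\le C$, which also gives $\Phi_t(G)\le C$.

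We build a deterministic system. Let all transitions at step $t-1$ lead to $s$, or let $s_0=s$ if $t=0$. At each step $j\ge t$, we maintain disjoint nonempty sets $G^i\subseteq G$ and distinct states $s^i$ such that the policies in $G^i$ are at $s^i$, and
\begin{align*}
\sum_iw_j(G^i,s^i)\ge w_t(G,s).
\end{align*}
At step $t$ we take the single set $G$. Given the sets at step $j$, consider the nonempty sets $H=G^i[j,s^i,a]$. They satisfy $\sum_H\Phi_{j+1}(H)\ge w_t(G,s)$. They correspond to distinct pairs $(s^i,a)$, all of which are reached however the system is completed. So there are at most $C$ of them.

If $j+1=T$, each term of the sum is $1$, and we are done. Otherwise, each $H$ has at least $C$ states $s'$ with $w_{j+1}(H,s')\ge\Phi_{j+1}(H)$. We can thus greedily choose a different such state for each $H$, and send the corresponding pair to it. This maintains the invariant.
\end{proof}

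It follows that $\mu_t(\pi_t(s)\mid G,s)\ge1/C$ for all $\pi\in G$ and all states $s$. Also, $\ell$ takes at most $C$ values, so a stage estimates at most $2C$ quantities per policy.

Next, suppose that $x=\ell(s,a)>u$. Some action at $s$ has loss at most $u$, and it is different from $a$. By (\ref{eqn:kraft}),
\begin{align}
\label{eqn:second}
e^{-x}\le1-e^{-u}\le\min\{u,1\}\qquad\text{for every value $x>u$ of $\ell$}.
\end{align}

Fix a pass, and let $G_t(\pi)$ be the cell of $\mathcal{P}_t$ that contains $\pi$. Let
\begin{align*}
\Delta_t(\pi)=\log\frac{\Phi_t(G_t(\pi))}{\Phi_{t+1}(G_{t+1}(\pi))}
\end{align*}
if $\pi$ is active in $\mathcal{P}_t$, and $\Delta_t(\pi)=0$ otherwise. The stages at which $\pi$ is active form an initial segment, so Lemma~\ref{lem:potential} gives
\begin{align}
\label{eqn:budget}
\sum_{t=0}^{T-1}\Delta_t(\pi)\le\log C.
\end{align}
Every new cell is contained in $G[t,s,a]$ for the pair $(s,a)$ that defined it. By monotonicity,
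\begin{align}
\label{eqn:drop}
\Delta_t(\pi)\ge
\begin{cases}
\ell(s^*,\pi_t(s^*))\ge u&\text{if $\pi$ is unflagged},\\
x_\pi>\max\{\eta,u\}&\text{if $\pi$ is flagged}.
\end{cases}
\end{align}

\paragraph{Bounding the importance weights.}
We claim that if $\pi$ is active in $\mathcal{P}_t$ and $s\notin D_t(\pi)$ is regular, then
\begin{align}
\label{eqn:weight}
\ell(s,\pi_t(s))\le\eta e^\eta\Delta_t(\pi).
\end{align}
Write $x=\ell(s,\pi_t(s))$, so $x\le x_\pi$. If $\pi$ is flagged or $x\le u$, then $x\le\Delta_t(\pi)$ by (\ref{eqn:drop}). Otherwise $u<x\le\eta$, and (\ref{eqn:second}) gives $u\ge e^{-\eta}$. Hence $x\le\eta e^\eta u\le\eta e^\eta\Delta_t(\pi)$. The claim follows.

By (\ref{eqn:kraft}), (\ref{eqn:budget}) and (\ref{eqn:weight}), the product of $1/\mu_j(\pi_j(s_j)\mid G_j(\pi),s_j)$ is at most $W$ over any set of steps $j$ at which $s_j$ is regular and outside $D_j(\pi)$.

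\paragraph{Bounding the estimation error.}
Call an estimate \emph{accurate} if its error is at most $\gamma$.

\begin{lemma}
\label{lem:estimate}
Suppose that all estimates made before stage $t$ of a pass are accurate. For $\delta'\in(0,1/2]$, the estimates of stage $t$ can be computed from
\begin{align*}
O\big(NW^2(TC/\gamma)^3\log(TC|\Pi|/\delta')\big)
\end{align*}
rollouts so that, conditionally on the past, all are accurate with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Fix an active $G\in\mathcal{P}_t$ with ancestors $G_0,\dots,G_{t-1}$. A \emph{start} is either the root, meaning the beginning of a rollout, or a pair $(j,z)$ with $j<t$ such that $z$ is an anchor at step $j$ of some member of $G$. All such $z$ are exceptional for $G_j$, so there are at most $TC$ starts. Let
\begin{align*}
\bar n=\big\lceil c\,(TCW/\gamma)^2\log(TC|\Pi|/\delta')\big\rceil
\end{align*}
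for a sufficiently large absolute constant $c$.

\emph{Sampling.} For a start $(j,z)$, choose a policy that has $z$ as an anchor at step $j$. It reaches $z$ at step $j$ with probability at least $\gamma$, because the earlier estimates are accurate. Run it $\lceil2\bar n/\gamma\rceil$ times. Whenever $s_j=z$, switch to drawing $a_i\sim\mu_i(\cdot\mid G_i,s_i)$ for $j\le i<t$. By a Chernoff bound, this gives at least $\bar n$ continuations except with probability $e^{-\bar n/4}$. Keep the first $\bar n$, which are i.i.d.\ by the Markov property. For the root, draw $\bar n$ rollouts using these distributions from step $0$. Different starts use different rollouts. There are at most $N$ active cells, which gives the stated total.

\emph{The estimator.} Fix $\pi\in G$ and one of its functions $g$, which takes values in $[0,1]$. For an anchor $z$ of $\pi$ at step $j$, let $V(j,z)$ be the expectation of
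\begin{align*}
g(r_{t-1},s_t)\,\mathbf{1}\{s_i\notin D_i(\pi)\text{ for }j<i<t\}
\end{align*}
when $\pi$ is run from $s_j=z$. Let $V(\text{root})=\E_t^\pi[g]$.

In a continuation from $(j,z)$, let $\tau$ be the first step $i>j$ at which $i=t$, or $s_i\in D_i(\pi)$, or $s_i$ is an anchor of $\pi$. For the root, put $j=0$ and take the first such $i\ge0$. In these three cases, respectively, the \emph{payoff} is $g(r_{t-1},s_t)$, or $0$, or $V(\tau,s_\tau)$. By the Markov property, the value of $V$ at the start is the expected payoff under $\pi$. Let
\begin{align*}
Y=\prod_{i=j}^{\tau-1}\frac{\mathbf{1}\{a_i=\pi_i(s_i)\}}{\mu_i(a_i\mid G_i,s_i)}.
\end{align*}
This is the likelihood ratio between $\pi$ and the sampling rule for the continuation stopped at $\tau$. Its first factor is at most $C$. Every exceptional state is an anchor or lies in the stop set, so the other factors come from regular states outside the stop sets. Hence $Y\le CW$.

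Define $\hat V$ backward in time, ending with the root. At each start, average $Y$ times the payoff, with $\hat V$ in place of $V$ in the payoff, and clip the result to $[0,1]$.

\emph{The error.} Condition on the samples from later starts. The terms of the average are then i.i.d.\ in $[0,CW]$. Their mean is the expectation under $\pi$ of the payoff computed from $\hat V$. This differs from $V$ by at most the largest error at a later anchor. By Hoeffding's inequality, the average is within $\gamma/(T+1)$ of its mean except with probability
\begin{align*}
2\exp\left(-\frac{2\bar n\gamma^2}{(T+1)^2C^2W^2}\right).
\end{align*}
Take a union bound over the policies, their at most $2C$ functions, the starts, and the Chernoff events. With probability at least $1-\delta'$, the error grows by at most $\gamma/(T+1)$ at each of at most $T+1$ levels. So $\hat V(\text{root})$ is accurate.
\end{proof}

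In the next three paragraphs, we assume that all estimates in the pass are accurate.

\paragraph{Bounding the deviation of $\hat J$ from $J$.}
Let $\pi$ be active in $\mathcal{P}_T$, and fix $t<T$. Under $\mathbb{P}_t^\pi$, each exceptional state in $D_t(\pi)$ has probability at most $3\gamma$. The regular states in $D_t(\pi)$, if there are any, have total probability $q_\pi(x)$, where $x$ is the smallest value of $\ell$ above $x_\pi$. By the choice of $x_\pi$, we have $q_\pi(x)\le2\alpha+\gamma\le3\alpha$.

By (\ref{eqn:drop}), $\alpha\le\gamma+T\gamma\Delta_t(\pi)$. Summing over $t$ and using (\ref{eqn:budget}), the probability that $\pi$ ever enters a stop set is at most
\begin{align*}
3TC\gamma+3T\gamma(1+\log C)\le6TC\gamma=\epsilon/4.
\end{align*}
The total reward lies in $[0,1]$, so $\sum_{t=1}^T\E_t^\pi[r_{t-1}]$ is within $\epsilon/4$ of $J(\pi)$. Therefore
\begin{align*}
|\hat J(\pi)-J(\pi)|\le\epsilon/4+(T+1)\gamma\le\epsilon/2.
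\end{align*}

\paragraph{Bounding the progress of the greedy split.}
Fix an active $G\in\mathcal{P}_t$ that contains a flagged policy. Then $u>0$ by (\ref{eqn:second}). Let
\begin{align*}
p=\frac{\min\{u,1\}}{48C^2\rho}.
\end{align*}
We claim that for every nonempty set $Q$ of flagged policies in $G$, some pair lies in $F_\pi$ for at least $p|Q|$ policies $\pi\in Q$.

Say that $\pi$ \emph{hits} in a deterministic system if its pair $(s_t,a_t)$ in that system lies in $F_\pi$. A flagged policy hits in a random scenario with probability at least $q_\pi(x_\pi)\ge2\alpha-\gamma\ge\alpha$. Suppose that fewer than half of the policies in $Q$ hit in the nominal system. Then each of the others hits only outside the nominal event. The complement of that event has positive probability, at most $\lambda$. Conditionally on it, the expected number of hits is at least $|Q|\alpha/(2\lambda)$. Since $\alpha\ge\epsilon\min\{u,1\}/(24C)$, in either case there is a deterministic system with at least
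\begin{align*}
\frac{|Q|\min\{u,1\}}{48C\rho}
\end{align*}
hits. These policies occupy at most $C$ pairs at step $t$, and the claim follows from the pigeonhole principle.

In particular, the split can be carried out. After $i$ greedy choices, at most a fraction $(1-p)^i$ of the flagged policies is unassigned. So the index of the cell containing a uniformly random flagged policy has mean at most $1/p$. By Lemma~\ref{lem:entropy}, its entropy is at most
\begin{align}
\label{eqn:index}
\log(e/p)\le\Lambda+\log\frac{1}{\min\{u,1\}}.
\end{align}

\paragraph{Bounding the entropy of the partition.}
Regard the partitions as fixed, and draw $\pi$ uniformly from $U$. Condition on $G_t(\pi)=G$ for an active $G$. The cell $G_{t+1}(\pi)$ is determined by whether $\pi$ is flagged, together with its greedy index if it is, and its action at $s^*$ if it is not.

We bound the entropy of these data by the chain rule and Lemma~\ref{lem:entropy}. For the flag, use weight $e^{-u}$ for ``unflagged'' and $1-e^{-u}$ for ``flagged''. For the action, use weights $e^{-\ell(s^*,a)}$, which is allowed by (\ref{eqn:kraft}). For the index, use (\ref{eqn:index}). The entropy is then at most the average over $\pi\in G$ of the following costs. An unflagged policy costs
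\begin{align*}
u+\ell(s^*,\pi_t(s^*))\le2\Delta_t(\pi),
\end{align*}
by (\ref{eqn:drop}). A flagged policy costs
\begin{align*}
\log\frac{1}{1-e^{-u}}+\Lambda+\log\frac{1}{\min\{u,1\}}\le2x_\pi+\Lambda\le\left(2+\frac{\Lambda}{\eta}\right)\Delta_t(\pi),
\end{align*}
by (\ref{eqn:second}) and (\ref{eqn:drop}). Inactive cells contribute no entropy. Summing over $t$ and using (\ref{eqn:budget}),
\begin{align*}
\E\left[\log\frac{|U|}{|G_T(\pi)|}\right]=H(G_T(\pi))\le\left(2+\frac{\Lambda}{\eta}\right)\log C=\frac12\log N.
\end{align*}
By Markov's inequality, at least half of the policies in $U$ are active in $\mathcal{P}_T$, and are therefore evaluated.

\paragraph{Upper bound on the sample complexity.}
As long as the estimates are accurate, each pass at least halves $U$. So at most $P=1+\lfloor\log_2|\Pi|\rfloor$ passes are needed. Apply Lemma~\ref{lem:estimate} with $\delta'=\delta/(P(T+1))$. With probability at least $1-\delta$, all estimates are accurate, every value is estimated within $\epsilon/2$, and the output is $\epsilon$-optimal. The number of rollouts is
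\begin{align*}
O\left(C^{10+2\Lambda/\eta+2\eta e^\eta}\cdot\frac{PT^7}{\epsilon^3}\log\frac{TC|\Pi|}{\delta}\right).
\end{align*}
Both $\Lambda/\eta$ and $\eta e^\eta=e\sqrt{\Lambda}(1+\frac12\log\Lambda)$ are $O(\Lambda/\log\Lambda)=O(\kappa)$, which gives the stated bound.

If $|S|<C$, declare every state exceptional, keep the single cell $\Pi$ at all stages, and let $\mu_t$ be uniform over the at most $C$ actions that $\Pi$ uses at the current state. The proof of Lemma~\ref{lem:estimate} applies with $N=W=1$, and the probability of entering a stop set is at most $3TC\gamma$. One pass then evaluates all policies. \qed

\begin{remark}[Layers of different sizes]
\citet{jia} give each step its own state space $S_t$. The theorem holds in that model with $T\rho$ in place of $\rho$ and one more factor of $P$, by the following changes.

Call a step \emph{narrow} if $|S_t|<C$. At a narrow step, set $\Phi_t(G)=1$ for nonempty $G$, declare all states exceptional, and let $\mu_t$ be uniform as above. The other steps form blocks of consecutive steps. Lemma~\ref{lem:potential} holds within each block, with the end of the block in place of $T$. Process the blocks and narrow steps in order. Within a block, make passes starting from a single cell until each policy has been active at the end of the block. Each policy keeps the cells, anchors and stop sets from the pass in which this happened.

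In Lemma~\ref{lem:estimate}, the time $\tau$ is at most the next narrow step. So $Y\le CW$ still holds, and a continuation needs the cells of only one block, for which there are at most $NP$ choices. Finally, use $\alpha=\gamma(1+\min\{u,1\})$. The probability of entering a stop set is then at most $3TC\gamma+6T\gamma\le\epsilon/4$. The bound on the greedy split holds with $T\rho$ in place of $\rho$, and the entropy bound applies to each block separately.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lowerproof}

\paragraph{Preliminaries.}
Here $\rho=\lambda/\epsilon\ge2$. Let $L=\log(C\rho)$, and set
\begin{align*}
M=\lfloor\rho/2\rfloor,\quad k=\left\lfloor\tfrac12\log_2C\right\rfloor,\quad q=2^kM,\quad d=\left\lfloor\frac{\log C}{20\log L}\right\rfloor,\quad m=\left\lfloor\frac{d-2}{3}\log_2q\right\rfloor,\quad K=2^m.
\end{align*}
The hypothesis gives $d\ge8$ and $\log C\ge160$. Thus $(C\rho)^{1/3}\le\sqrt{C}\rho/8\le q\le C\rho$ and $m\le dL\le L^2$. Since $(d-2)/3\ge d/4$, we have $K\ge q^{d/4}/2$. Therefore
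\begin{align}
\label{eqn:K}
K^3\le q^{d-2},\qquad K\ge100M,\qquad\log K\ge dL/12-1=\Omega(\kappa\log C).
\end{align}
The horizon is $T=k+m=O(\kappa\log C)$.

A \emph{key} is a string $i\in\{0,1\}^m$. A \emph{lock} is a triple $v=(x,y,e)$ with $x\in[K^2]$, $y\in\{0,1\}^k$ and $e\in[M]$. For every key $i$ and every $x$, choose a label $(y_i(x),e_i(x))\in\{0,1\}^k\times[M]$. The lock $(x,y,e)$ \emph{belongs to} $i$ if $(y,e)=(y_i(x),e_i(x))$. We claim that the labels can be chosen so that
\begin{align}
\label{eqn:free}
\text{for any $d$ distinct locks, there are at most $d-1$ keys to which all of them belong.}
\end{align}
Choose the labels independently and uniformly. Given $d$ distinct locks and $d$ distinct keys, the probability that every lock belongs to every key is $0$ if two locks share their $x$, and $q^{-d^2}$ otherwise. By a union bound and (\ref{eqn:K}), property (\ref{eqn:free}) fails with probability at most
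\begin{align*}
(K^2q)^dK^dq^{-d^2}\le q^{-d}<1.
\end{align*}
Fix labels that satisfy (\ref{eqn:free}).

\paragraph{The policy class.}
The states are the pairs $(v,b)$ of a lock and a bit, together with a state $\bot$. The actions are $0$ and $1$. There is one policy $\pi^i$ for each key $i$. It plays $0$ at $\bot$. With bits indexed from $0$, its action at $(v,b)$, where $v=(x,y,e)$, is
\begin{align*}
\pi^i_t(v,b)=
\begin{cases}
\text{bit $t$ of }y_i(x)&\text{if }t<k,\\
\text{bit $t-k$ of }i&\text{if $t\ge k$ and $v$ belongs to $i$},\\
0&\text{otherwise}.
\end{cases}
\end{align*}

\paragraph{Bounding the spanning capacity.}
Fix any deterministic system. At each step $t\le k$, at most $2^k$ states are reachable. For $t>k$, we encode the state of $\pi^i$ at step $t$ as follows.

First record its state at step $k$, and set $j=k$. If the policy plays $0$ at all steps in $[j,t)$, stop. Otherwise, let $\sigma$ be the first step in $[j,t)$ at which it plays $1$, and let $v$ be the lock of its state at that step. This lock belongs to $i$. Let $\tau$ be the last step before $t$ at which the policy plays $1$ in a state with lock $v$, and let $b$ be the bit of that state. Record $(\sigma,\tau,b)$, set $j=\tau+1$, and repeat. Each triple has at most $2m^2$ possible values. By the choice of $\tau$, different triples have different locks.

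A decoder that knows $s_j$ and the next triple can apply action $0$ up to step $\sigma$ to find $v$. It then knows $s_\tau=(v,b)$, and applies action $1$ to find $s_{\tau+1}$. If there are fewer than $d$ triples, it recovers $s_t$ by applying action $0$ after the last one. If there are at least $d$ triples, the first $d$ reveal $d$ distinct locks that belong to $i$. By (\ref{eqn:free}), this leaves at most $d-1$ candidates for $i$, and hence for $s_t$. So the number of states reached at step $t$ is at most
\begin{align*}
2^k\left(\sum_{h=0}^{d-1}(2m^2)^h+(d-1)(2m^2)^d\right)\le2^kd(2m^2)^d.
\end{align*}
There are two actions, and $2d\le2^d$, so
\begin{align*}
C(\Pi)\le2^k(4m^2)^d\le\sqrt{C}\,L^{5d}\le C^{3/4}\le C.
\end{align*}

\paragraph{The hard systems.}
A system is specified by a secret key $i^*$ and by mask bits $\omega(v,j)$ for all locks $v$ and $0\le j\le m$. With probability $1-\lambda$, the initial state is $\bot$, which is absorbing and gives no reward. Otherwise it is $((x,0^k,e),0)$, with $x$ and $e$ independent and uniform.

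At a step $t<k$, the action is written into bit $t$ of $y$. The lock $v$ is constant from step $k$ on. For $0\le j\le m$, the state at step $k+j$ is $(v,\,g_j\oplus\omega(v,j))$, where
\begin{align*}
g_0=\mathbf{1}\{v\text{ belongs to }i^*\},\qquad g_{j+1}=g_j\cdot\mathbf{1}\{a_{k+j}=\text{bit $j$ of }i^*\}.
\end{align*}
The last reward is $r_{T-1}=g_m$, and all other rewards are $0$. Given the masks, $g_j$ is a function of the current step and state. So this defines deterministic Markov transitions, and the system is $\lambda$-nearly deterministic.

A reward requires $s_0\ne\bot$ and $e=e_{i^*}(x)$, so no rule has value above $\lambda/M$. The policy $\pi^{i^*}$ attains this value. Since $\lambda/M\ge2\epsilon$, a successful learner must return $\hat\pi$ with $J(\hat\pi)\ge\lambda/(2M)$.

\paragraph{Lower bound on the sample complexity.}
Draw $i^*$ and the masks independently and uniformly. Consider a learner that uses $n\le K/10$ rollouts, and run its output for one more rollout. Call a rollout \emph{informative} if $s_0\ne\bot$ and either its $x$ occurred in an earlier rollout or its last $m$ actions spell $i^*$. Only informative rollouts can earn a reward.

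We compare with a null experiment in which the initial state and the lock evolve in the same way, the bits at steps $k,\dots,T$ are fresh fair coins, and all rewards are $0$. In the real experiment, given $i^*$ and the earlier rollouts, the masks for a new $x$ are independent fair coins. Each observed bit is then a fresh fair coin, whatever the value of $g_j$. So the experiments can be coupled to have the same index of the first informative rollout, and to agree before it.

In the null experiment, $i^*$ is independent of the observations and actions. Thus each of the $n+1$ rollouts is informative with probability at most
\begin{align*}
\lambda\left(\frac{n}{K^2}+\frac1K\right)\le\frac{1.1\lambda}{K}.
\end{align*}
In the real experiment, one of the first $n$ rollouts is therefore informative with probability at most $0.11$. On this event we use $J(\hat\pi)\le\lambda/M$. Off this event, the extra rollout earns a reward only if it is the first informative one. By (\ref{eqn:K}),
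\begin{align*}
\E[J(\hat\pi)]\le0.11\frac{\lambda}{M}+1.1\frac{\lambda}{K}\le0.121\frac{\lambda}{M}.
\end{align*}
By Markov's inequality, $J(\hat\pi)\ge\lambda/(2M)$ has probability less than $1/4$. The same holds for some fixed choice of $i^*$ and the masks. Hence $n_\lambda(\epsilon,\delta)>K/10=C^{\Omega(\kappa)}$. \qed

\section{Proof of Theorem~\ref{thm:cont}}
\label{sec:contproof}

\paragraph{Absence of exceptional states.}
We show by backward induction that $\Phi_t$ is subadditive on disjoint unions, and that $\Phi_t(G)=\max_sw_t(G,s)$ for $t<T$. Subadditivity is clear for $t=T$. Suppose that $\Phi_{t+1}$ is subadditive. If $s'$ refines $s$, then each $G[t,s,a]$ is a disjoint union of sets $G[t,s',a']$, so $w_t(G,s')\ge w_t(G,s)$. The maximum of $w_t(G,\cdot)$ is therefore attained by at least $C$ states, and equals $\Phi_t(G)$. Each $w_t(\cdot,s)$ is subadditive, so their maximum is too.

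\paragraph{Upper bound on the sample complexity.}
All states are regular, so $\mu_t(a_t\mid G_t,s_t)\ge\Phi_{t+1}(G_{t+1})/\Phi_t(G_t)$. By Lemma~\ref{lem:potential}, the product in (\ref{eqn:is}) is at most $\Phi_0(\Pi)\le C$. Thus (\ref{eqn:is}) lies in $[0,C]$. Its mean is $J(\pi)\le1$, so its variance is at most $C$. By Bernstein's inequality and a union bound, $O(C\log(|\Pi|/\delta)/\epsilon^2)$ rollouts estimate all values within $\epsilon/2$ with probability at least $1-\delta$.

For the last claim, two continuous policies that differ at $s$ differ on a neighborhood of $s$. Since $\Pi$ is finite, every state in some neighborhood of $s$ refines $s$. \qed

\section{Technical Lemma (Entropy)}

\begin{lemma}
\label{lem:entropy}
Let $X$ be a random variable with finitely many values and Shannon entropy $H(X)$.
\begin{enumerate}
\item If nonnegative weights $\nu(x)$ sum to at most $1$, then $H(X)\le\E[\log(1/\nu(X))]$.
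\item If $X$ takes positive integer values and $\E[X]\le1/p$ for some $p\in(0,1)$, then $H(X)\le\log(e/p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_X$ be the probability mass function of $X$. By Jensen's inequality, $\E[\log(\nu(X)/P_X(X))]\le\log\sum_x\nu(x)\le0$, which is the first claim. For the second, take $\nu(i)=p(1-p)^{i-1}$. Then
\begin{align*}
H(X)\le\log\frac1p+\frac{1-p}{p}\log\frac{1}{1-p}\le\log\frac1p+1,
\end{align*}
as claimed.
\end{proof}

\end{document}
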